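\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[noend]{algpseudocode}
\usepackage{algorithm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{hypothesis}[theorem]{Hypothesis}

\newcommand{\SW}{\mathcal{SW}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\eps}{\varepsilon}
\newcommand{\EV}{\mathbb E}
\newcommand{\Oh}{\mathcal O}
\newcommand{\gapclique}{\textsc{GapClique}}

\title{Conditional Limits of Welfare Approximation\\ in Nearly Random Hedonic Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Social welfare in aversion-to-enemies games is very hard to approximate, but greedy algorithms achieve constant factors when friendships come from Erd\H{o}s-R\'enyi or random multipartite graphs.
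We show how far these guarantees extend to nearby distributions.
Our lower bounds assume only a worst-case hypothesis, the randomized Almost-Exponential Time Hypothesis.

First, let friendships be independent with probabilities between constants $0<a<b<1$, and let $\rho=\log(1/a)/\log(1/b)$.
The best factor within which maximum welfare can be estimated in polynomial time is $1+\Theta(\rho-1)$, and the best approximation ratio is $\Theta(\rho)$.
Thus there is no approximation scheme, however close $a$ and $b$ are.
Exact optimization stays hard when all probabilities are within $(\log n)^{-1/2+\eps}$ of $1/2$.
These lower bounds also hold for the clique number.
Second, take a random Tur\'an graph with constant perturbation probability and at least $\log n$ classes, and let an adversary forbid up to $\Delta$ partners per agent.
Then the ratio $\Oh(1+(\Delta/n)\log n)$ is achievable, and it is optimal up to a factor of $(\log n)^{\eps}$ for every $\eps>0$.
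\end{abstract}

\section{Introduction}

Dividing people into teams is difficult when some of them cannot work together.
A basic model of this task is given by \emph{aversion-to-enemies games} \cite{DBHS06}, a subclass of additively separable hedonic games \cite{BJ02}.
Any two of the $n$ agents are friends or enemies, and a single enemy outweighs all friends.
Approximating the maximum social welfare of such a game within $n^{1-\eps}$ is NP-hard \cite{FKV22}.

Bullinger, Chatziafratis, and Shahkar \cite{BCS25} showed that randomness changes this picture.
They obtain a constant ratio on Erd\H{o}s-R\'enyi graphs.
They also introduce a model with $k$ roles, in which agents of the same role are enemies and every other pair becomes hostile with a perturbation probability~$p$.
There, their ratio is constant for $p=\Oh(1/k)$ and $\Oh(\log n)$ for constant~$p$.
A revision with Methuku and Zeng \cite{BCMSZ} achieves $2+\eps$ for constant $p$, both on Erd\H{o}s-R\'enyi graphs and for roles of equal size.
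In these models, all pairs that can be friends are equally likely to be so.
We ask how much of this uniformity the guarantees need.

All our lower bounds assume the randomized Almost-Exponential Time Hypothesis (Almost-ETH), by which 3SAT with $m$ clauses cannot be solved in time $2^{\Oh(m^{1-\eps})}$ for any $\eps>0$.
Although the games are random, we use no average-case assumption.
The bounds hold even if the algorithm knows all probabilities and only has to estimate the maximum welfare.

First, we let the friendship probabilities vary in a fixed interval $[a,b]\subset(0,1)$ and set $\rho=\log(1/a)/\log(1/b)$.
The known arguments give a $(2\rho+o(1))$-approximation, and they predict the maximum welfare within a factor of $\rho+o(1)$ without looking at the game.
We prove that there is a universal constant $c>0$ such that estimating it within $1+c(\rho-1)$ is impossible in time $n^{(\log n)^{1-\eps}}$ (Theorem~\ref{thm:main}).
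For example, there is no polynomial-time approximation scheme when every probability is $0.499$ or $0.501$.
For exact optimization in polynomial time, the interval can even shrink to length $(\log n)^{-1/2+\eps}$ (Theorem~\ref{thm:vanishing}).
Both results also apply to the maximum clique problem.

Second, we return to the model with roles of equal size and let each agent have up to $\Delta$ further enemies, fixed before the perturbation.
Let $\tau=\min\{k,(\log n)/p\}$.
For $p$ bounded away from $1$ and $\tau$ at most a small power of $n$, we achieve the ratio $\Oh(1+\tau\Delta/n)$ and show that it is optimal up to a factor of $(\log n)^\eps$ (Proposition~\ref{prop:forbidden} and Theorem~\ref{thm:forbidden}).
For constant $p$ and $k\ge\log n$, a constant ratio therefore survives $n/\log n$ prescribed enemies per agent, but not $n/(\log n)^{1-\eps}$.
If the graph before the perturbation may be any subgraph of the Tur\'an graph, then the original $\Oh(\log n)$ ratio of \cite{BCS25} remains achievable and cannot be improved to $(\log n)^{1-\eps}$.

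We prove no lower bound for the exactly uniform cases $a=b$ and $\Delta=0$.

\section{Related work}

Aziz et al.\ \cite{ABS13} proved that maximizing welfare in additively separable hedonic games is NP-hard, and near-linear inapproximability was shown in \cite{FKV22,BCS25}.
The gaps in these results rely on large coalitions, which do not survive a constant perturbation.
The algorithms for random games \cite{BK24,BCS25,BCMSZ} form cliques greedily, an approach that goes back to Grimmett and McDiarmid \cite{GM75}.
Our upper bounds are routine adaptations of this approach, and our contribution lies in the lower bounds.
Beating the factor $2$ on Erd\H{o}s-R\'enyi graphs would answer Karp's question on finding large cliques in random graphs \cite{Kar76}.

Our models are in the spirit of semi-random graphs \cite{BS95} and smoothed analysis \cite{ST04}.
Reichman and Shinkar \cite{RS15} show that several problems remain hard under random deletions, and we share their use of vertex blow-ups.
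In our terms, their result for independent sets concerns noise that only creates friendships, so that large cliques stay intact.
In our first model, all cliques have size $\Oh(\log n)$ with high probability.
A maximum clique can then be found in quasi-polynomial time, so one does not expect NP-hardness.

The closest technical result is by Braverman et al.\ \cite{BKRW17}.
Using birthday repetition \cite{AIM14}, they give a subexponential reduction from 3SAT to distinguishing graphs with a large clique from graphs whose subgraphs of nearly that size have density at most $1-\eps$.
Manurangsi \cite{Man26} obtains much smaller densities for subgraphs of the size of the clique, and Chalermsook et al.\ \cite{CCK17} prove parameterized versions.
We need cliques of \emph{polynomial} size in one case and a density bound for all subgraphs of \emph{logarithmic} size in the other.
For this, we analyze the randomized graph product of Berman and Schnitger \cite{BS92} by a fingerprint argument in the style of Kleitman and Winston \cite{KW82}.
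Manurangsi et al.\ \cite{MRS21} bound the density of small subgraphs of this product when the base graph is random, whereas ours is arbitrary.
To turn one clique into many, we adapt the embedding into a group used by Khanna et al.\ \cite{KLS00}.

Finally, Almost-ETH is taken from the 2026 revision of Manurangsi's paper \cite{Man26}.
That revision reports that ETH and Gap-ETH have been refuted by an algorithm whose running time is compatible with Almost-ETH.
We use neither of these two stronger hypotheses.

\section{Preliminaries}

Logarithms have base $e$, and \emph{with high probability} means with probability $1-o(1)$.
We write $\omega(G)$ for the clique number of a graph $G$, and $G(K,b)$ for the random graph on $K$ vertices with edge probability~$b$.

A (symmetric) \emph{aversion-to-enemies game} is given by a \emph{friendship graph} $G$ on a set $N$ of $n$ agents.
Distinct agents $i,j$ have valuation $v(i,j)=1$ if they are adjacent and $v(i,j)=-n$ otherwise.
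The \emph{social welfare} of a partition $\pi$ of $N$ is
$$\SW(\pi):=\sum_{C\in\pi}\ \sum_{i\in C}\ \sum_{j\in C\setminus\{i\}}v(i,j),$$
and $\OPT(G)$ denotes its maximum.
Moving an agent who has an enemy in their coalition to a singleton increases welfare.
Hence, optimal partitions consist of cliques and, as observed in \cite{BCS25},
\begin{equation}\label{eq:clique}
\OPT(G)\le n(\omega(G)-1).
\end{equation}
Moreover, a maximum matching has welfare at least $\OPT(G)/\omega(G)$, because a clique of size $s$ has welfare $s(s-1)\le\omega(G)\cdot2\lfloor s/2\rfloor$.

In a \emph{random game}, each pair $\{i,j\}$ is an edge independently with some probability $q_{ij}$.
A partition $\pi$ is a \emph{$c$-approximation} if $c\cdot\SW(\pi)\ge\OPT(G)$.
A number $E$ is a \emph{$c$-estimate} of a quantity $X$ if $E\le X\le cE$.
The welfare of a $c$-approximation is a $c$-estimate of $\OPT(G)$, so lower bounds for estimation carry over to approximation.
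A randomized algorithm \emph{computes} such an output on a class of random games if, for all large $n$ and all $(q_{ij})$ in the class, it succeeds with probability at least $2/3$ over the game and its own coins.
In our lower bounds, the algorithm receives both $G$ and $(q_{ij})$.
We ignore the negligible error from sampling with fair coins.

We use the randomized version of the hypothesis in \cite{Man26}.

\begin{hypothesis}[Randomized Almost-ETH]\label{hyp}
For every $\eps>0$, no bounded-error randomized algorithm decides 3SAT on formulas with $m$ clauses in time $2^{\Oh(m^{1-\eps})}$.
\end{hypothesis}

Dinur's PCP theorem \cite{Din07} transforms such a formula in polynomial time into one with $m(\log m)^{\Oh(1)}$ clauses.
Satisfiable formulas stay satisfiable, while for unsatisfiable ones at most a $(1-\eps_0)$-fraction of the new clauses can be satisfied, where $\eps_0>0$ is a constant.
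The standard reduction to clique has three vertices per clause, and its clique number is the maximum number of simultaneously satisfiable clauses.
Put $\theta=1/3$ and $\theta'=(1-\eps_0)/3$.
Let \gapclique{} be the problem of deciding whether a graph $F$ on $M$ vertices has $\omega(F)\ge\theta M$ (a Yes-instance) or $\omega(F)\le\theta'M$ (a No-instance).
We obtain the following.

\begin{proposition}\label{prop:gap}
Under Hypothesis~\ref{hyp}, \gapclique{} has no bounded-error randomized algorithm with running time $2^{\Oh(M^{1-\eps})}$ for any $\eps>0$.
\end{proposition}

\section{Deterministic Games}\label{sec:det}

We first construct hard friendship graphs, to which we will add noise in Section~\ref{sec:random}.
The following two properties will remain distinguishable after the noise.

\begin{definition}
A graph on $h$ vertices is \emph{$\kappa$-tiled} if it has pairwise disjoint cliques of size $\lceil h^\kappa\rceil$, called \emph{tiles}, that cover all but at most $h^{1-\kappa}$ vertices.
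It is \emph{$(T,\gamma)$-thin} if every set of $s\ge T$ vertices contains at least $\gamma s^2$ unordered pairs of distinct nonadjacent vertices.
\end{definition}

\begin{theorem}\label{thm:host}
There are constants $\kappa,\gamma\in(0,1)$, an integer $A\ge4$, and a randomized algorithm with the following property.
Given an instance $F$ of \gapclique{} on $M$ vertices and an integer $\ell$ with $A\sqrt M\le\ell\le M/A$, it outputs in time $2^{\Oh(\ell)}$ a graph $H$ on $h=2^{A\ell}$ vertices.
With high probability, $H$ is $\kappa$-tiled if $F$ is a Yes-instance, and $(AM/\ell,\gamma)$-thin if $F$ is a No-instance.
\end{theorem}

We prove this in two steps, starting with a single large clique.

\subsection{Excluding Small Dense Sets}

As $\eta\to0$, the quantity $\mu:=(2e/\eta)^\eta(\theta'+\eta)^{1-\eta}$ tends to $\theta'$.
Hence, we can fix rationals $\eta,\lambda\in(0,1)$ with
$$\mu<\lambda<\theta-\eta.$$
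Let $Z=\lfloor\lambda^{-\ell}\rfloor$ and draw $\ell$-element sets $X_1,\dots,X_Z$ of vertices of $F$ uniformly and independently.
The \emph{product graph} $P$ has vertices $1,\dots,Z$.
Distinct $i$ and $j$ are adjacent if every $x\in X_i$ and $y\in X_j$ are equal or adjacent in~$F$.

\begin{lemma}\label{lem:product}
Let $\gamma_0=\eta^2/80$.
There are constants $A_0\ge1$ and $\sigma\in(0,1)$ such that, for $A_0\sqrt M\le\ell\le M/A_0$, the following holds with high probability.
If $F$ is a Yes-instance, then $\omega(P)\ge2^{\sigma\ell}$.
If $F$ is a No-instance, then $P$ is $(A_0M/\ell,\gamma_0)$-thin.
\end{lemma}

\begin{proof}
Let $r=\lceil4M/(\eta\ell)\rceil$ and fix a positive integer $z$ with $(\mu/\lambda)^z\le\lambda/2$.
For a sufficiently large constant $A_0$, the range of $\ell$ ensures that
$$\ell\le\eta M,\qquad r\le\frac{5M}{\eta\ell}\le\eta\ell,\qquad(2z+1)r\le\frac{A_0M}{\ell}.$$

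Suppose that $F$ has a clique of size at least $\theta M$.
Each $X_i$ is contained in it with probability at least $(\theta-\ell/M)^\ell\ge(\theta-\eta)^\ell$, and the indices for which this happens form a clique of~$P$.
By a Chernoff bound, there are at least $\frac14((\theta-\eta)/\lambda)^\ell$ of them with high probability.
This gives the first claim.

Now let $F$ be a No-instance.
We say that a set $R$ of $r$ vertices of $P$ \emph{captures} a vertex $i\notin R$ if
\begin{itemize}
\item[(a)] at most $\eta M/\ell$ vertices of $R$ are nonadjacent to $i$, and
\item[(b)] at most $\eta\ell$ elements of $X_i$ lie outside $\bigcup_{j\in R}X_j$.
\end{itemize}
We show that, with high probability, no set captures $zr$ vertices, and then that this implies thinness.

Fix $R$ and condition on $(X_j)_{j\in R}$.
For $J\subseteq R$ with $|R\setminus J|\le\eta M/\ell$, let $Y_J=\bigcup_{j\in J}X_j$, and let $K_J$ consist of the vertices in $Y_J$ that are adjacent to all other vertices in $Y_J$.
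Then $K_J$ is a clique of $F$, so the set
$$W_J:=K_J\cup\bigcup_{j\in R\setminus J}X_j$$
has at most $(\theta'+\eta)M$ elements.
Suppose that $R$ captures $i$, and let $J$ be the set of neighbors of $i$ in $R$.
By (a), the set $W_J$ is defined.
The definition of $P$ gives $X_i\cap Y_J\subseteq K_J$, and so (b) yields $|X_i\setminus W_J|\le\eta\ell$.

If the elements of $X_i$ are listed in random order, then any $t$ given positions all fall into a fixed set $W$ with probability at most $(|W|/M)^t$.
We take a union bound over $J$ and over the exceptional positions.
This shows that $R$ captures $i$ with probability at most
$$2^r\binom{\ell}{\lfloor\eta\ell\rfloor}(\theta'+\eta)^{(1-\eta)\ell}\le2^{\eta\ell}\left(\frac e\eta\right)^{\eta\ell}(\theta'+\eta)^{(1-\eta)\ell}=\mu^\ell.$$
Under our conditioning, these events are independent for different $i$.
Hence, the probability that some $R$ captures at least $zr$ vertices is at most
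$$Z^r\left(Z\mu^\ell\right)^{zr}\le\left(\lambda^{-1}(\mu/\lambda)^z\right)^{r\ell}\le2^{-r\ell}.$$

Next, suppose that some set $S$ of $s\ge(2z+1)r$ vertices contains fewer than $\gamma_0s^2\le4\gamma_0\binom s2$ nonadjacent pairs.
Choose $r+1$ distinct vertices of $S$ uniformly at random, let $i$ be a random one of them, and let $R$ consist of the others.
The expected number of vertices of $R$ nonadjacent to $i$ is at most $4\gamma_0r\le\eta M/(4\ell)$.
Moreover, at most $M$ vertices of $F$ belong to exactly one of the $r+1$ chosen sets.
By symmetry, the expected number of elements of $X_i$ outside $\bigcup_{j\in R}X_j$ is at most $M/(r+1)\le\eta\ell/4$.
By Markov's inequality, each of (a) and (b) fails with probability at most $1/4$.
Consequently, some $R$ captures at least $(s-r)/2\ge zr$ vertices.
Thus, such a set $S$ exists with probability at most $2^{-r\ell}$.
\end{proof}

\subsection{From One Clique to a Tiling}

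The clique in Lemma~\ref{lem:product} may contain a vanishing fraction of the vertices, so it would contribute little welfare after adding noise.
We now spread copies of it over a larger graph while preserving thinness.

\begin{proof}[Proof of Theorem~\ref{thm:host}]
Fix an integer $A\ge4A_0$ with $2^A\ge\lambda^{-6}$, and set $\kappa=\sigma/(2A)$ and $\gamma=\gamma_0/16$.
Construct $P$, and assume that the conclusion of Lemma~\ref{lem:product} holds.

The vertex set of $H$ is $\mathbb F_2^{A\ell}$, which has size $h\ge Z^6$.
Choose vectors $g_1,\dots,g_Z$ one by one such that none is a sum of at most five earlier ones, including the empty sum.
This is possible because each step excludes at most $Z^5$ vectors.
Then no nonempty set of at most six of the $g_i$ sums to zero.
Two vertices $x,y$ are adjacent in $H$ if $x+y=g_i+g_j$ for some edge $\{i,j\}$ of $P$.
The construction takes time $2^{\Oh(\ell)}$.
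Translations are automorphisms of $H$.
Since distinct pairs $\{i,j\}$ have distinct sums $g_i+g_j$, each set $P_x:=\{x+g_1,\dots,x+g_Z\}$ induces a copy of~$P$.

For a Yes-instance, $H$ therefore has a clique $Q$ with $|Q|\ge2^{\sigma\ell}=h^{2\kappa}$.
We choose tiles one at a time.
Suppose that the set $Y$ of uncovered vertices has more than $h^{1-\kappa}$ elements.
A random translate of $Q$ contains $|Q||Y|/h\ge h^\kappa$ vertices of $Y$ in expectation, so $Y$ contains another tile.
Hence, $H$ is $\kappa$-tiled.

For a No-instance, suppose that a set $S$ of $s\ge AM/\ell\ge8$ vertices contains fewer than $\gamma s^2$ nonadjacent pairs.
As $\gamma\le1/64$, fewer than $s/4$ vertices of $S$ are nonadjacent to more than $s/8$ others in $S$.
Among the remaining vertices, we can pick two adjacent ones $x$ and $y$.
They have at least $s-2-s/4\ge s/2$ common neighbors in~$S$.

Write $x+y=g_i+g_j$.
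For a common neighbor $x'$, write $x'+x=g_{i'}+g_{j'}$ and $x'+y=g_{i''}+g_{j''}$.
The six vectors on the right-hand sides sum to zero, so every index occurs an even number of times.
In particular, $\{i',j'\}$ intersects $\{i,j\}$, which means that $x'\in P_{x+g_i}\cup P_{x+g_j}$.
One of these two copies of $P$ thus contains at least $s/4\ge A_0M/\ell$ vertices of $S$.
By Lemma~\ref{lem:product}, they include at least $\gamma_0s^2/16=\gamma s^2$ nonadjacent pairs, a contradiction.
\end{proof}

\section{Beyond Worst-Case Analysis}\label{sec:random}

From now on, $\kappa$, $\gamma$, and $A$ are the constants of Theorem~\ref{thm:host}.
We begin with three standard tools.
If all $q_{ij}\le b<1$, then the expected number of cliques of size $t$ is at most $(nb^{(t-1)/2})^t/t!$.
Thus, if $b$ is bounded away from $0$, then with high probability
\begin{equation}\label{eq:firstmoment}
\omega(G)\le\frac{2\log n}{\log(1/b)}+1.
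\end{equation}
For uniform probabilities, the resulting bound on welfare is nearly attained.

\begin{lemma}\label{lem:coloring}
Fix $b\in(0,1)$.
For large $K$, with probability at least $1-2\exp(-K^{1/3}/2)$, the graph $G(K,b)$ has a partition into cliques with welfare at least $K(2\log K-\Oh(\log\log K))/\log(1/b)$.
\end{lemma}

\begin{proof}
Let $\chi$ be the least number of cliques partitioning the graph, i.e., the chromatic number of its complement.
By results of Bollob\'as \cite{Bol88} and McDiarmid \cite{McD90}, with high probability $\chi\le\chi_0$, where $\chi_0=K\log(1/b)/(2\log K-\Oh(\log\log K))$.
By the martingale bound of Shamir and Spencer \cite{SS87}, $|\chi-\EV[\chi]|>x\sqrt K$ has probability at most $2e^{-x^2/2}$ for all $x>0$.
Taking $x=K^{1/6}$, we first get $\EV[\chi]\le\chi_0+K^{2/3}$, and then $\chi\le\chi_0+2K^{2/3}$ with the stated probability.
By convexity, a partition into $\chi$ cliques has welfare at least $K^2/\chi-K$.
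\end{proof}

The third tool is a variant of greedy clique formation.

\begin{algorithm}
\caption{Greedy formation of cliques of a target size}\label{alg:greedy}
\begin{flushleft}
\textbf{Input:} Set $U$ of agents in a fixed order, target size $s\ge1$, threshold $u>0$\\
\textbf{Output:} Partition of $U$ into cliques
\end{flushleft}
\begin{algorithmic}[1]
\State $\pi\gets\emptyset$, $R\gets U$
\While{$|R|\ge u$}
\State $C\gets\emptyset$
\ForAll{$x\in R$, in order}
\If{$|C|<s$ and $x$ is a friend of all agents in $C$} $C\gets C\cup\{x\}$
\EndIf
\EndFor
\State $\pi\gets\pi\cup\{C\}$, $R\gets R\setminus C$
\EndWhile
\State \Return $\pi\cup\{\{x\}\colon x\in R\}$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:greedy}
Consider a random game and a set $U\subseteq N$ such that each $i\in U$ has $q_{ij}<q$ for at most $d$ other agents $j\in U$.
If $(u-sd)q^s\ge2s+16\log n$, then Algorithm~\ref{alg:greedy} achieves welfare at least $(|U|-u)(s-1)$ with probability at least $1-|U|/n^2$.
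\end{lemma}

\begin{proof}
Reveal each pair when it is inspected.
Every pair inspected in an earlier round contains a removed agent, so the pairs between $x$ and $C$ are unrevealed when $x$ is scanned.
Call $x$ eligible if all these pairs have probability at least $q$.
In one round, at most $sd$ agents are ineligible.
While $|C|<s$, each eligible agent joins with conditional probability at least $q^s$.
Hence, the probability that the round ends with $|C|<s$ is at most the probability that a binomial variable with parameters $\lceil u-sd\rceil$ and $q^s$ is below $s$.
By a Chernoff bound, this is at most $n^{-2}$.
There are at most $|U|$ rounds, and if all succeed, more than $|U|-u$ agents have utility $s-1$.
\end{proof}

\subsection{Nearly Erd\H{o}s-R\'enyi Graphs}

\begin{definition}
Let $0<a\le b<1$.
An \emph{$[a,b]$-random game} is a random game with all $q_{ij}\in[a,b]$.
We write $\beta:=\log(1/b)$ and $\rho:=\log(1/a)/\beta$.
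\end{definition}

\begin{proposition}\label{prop:upper}
Fix $0<a\le b<1$.
In $[a,b]$-random games, a $(\rho+o(1))$-estimate of the maximum welfare and a $(2\rho+o(1))$-approximation can be computed in polynomial time with high probability.
\end{proposition}

\begin{proof}
We can couple $G$ to contain $G(n,a)$.
By Lemma~\ref{lem:coloring}, \eqref{eq:clique}, and \eqref{eq:firstmoment}, with high probability
$$(2-o(1))\frac{n\log n}{\rho\beta}\le\OPT(G)\le\frac{2n\log n}\beta.$$
This gives the estimate.
Now apply Lemma~\ref{lem:greedy} with $U=N$, $d=0$, $q=a$, $u=n/\log n$, and $s=\lfloor(\log n-3\log\log n)/(\rho\beta)\rfloor$.
As $uq^s\ge\log^2n$, we obtain welfare $(1-o(1))n\log n/(\rho\beta)$.
\end{proof}

For the lower bound, consider a graph $H$ on $h$ vertices and a positive integer $B$.
Replace every vertex by a \emph{group} of $B$ agents, so that $n=hB$.
Two agents are friends with probability $b$ if their groups are equal or adjacent in $H$, and with probability $a$ otherwise.
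We call this game $G(H,B,a,b)$.

The groups are needed when $a$ is close to $b$.
A clique that spreads over $j$ groups has up to $h^j$ ways to choose them, whereas thinness only costs it a factor of $(a/b)^{\gamma j^2}$.
Increasing $B$ makes the relevant cliques so large that spreading brings little advantage.

\begin{lemma}\label{lem:noise}
Fix $b\in(0,1)$ and let $L:=\log h$ tend to infinity.
Let $a\in(0,b)$, $T$, and $B$ depend on $h$, with $\log B\le L^{\Oh(1)}$.
Put $w:=\gamma\log(b/a)=\gamma\beta(\rho-1)$.
Then $G=G(H,B,a,b)$ satisfies the following with high probability.
\begin{itemize}
\item[(i)] If $H$ is $\kappa$-tiled, then $\OPT(G)/n\ge(2\log B+(2\kappa-o(1))L)/\beta$.
\item[(ii)] If $H$ is $(T,\gamma)$-thin, $T\le2L/(\gamma\rho\beta)$, and $B=1$, then $\omega(G)\le2L/(\gamma\rho\beta)$.
\item[(iii)] If $H$ is $(T,\gamma)$-thin, $T\le L/(4w)$, and $\log B\ge L/(\kappa\gamma(\rho-1))$, then $\omega(G)\le(2\log B+\kappa L)/\beta$.
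\end{itemize}
\end{lemma}

\begin{proof}
(i) The agents of each tile induce a copy of $G(K,b)$ with $K=B\lceil h^\kappa\rceil$.
There are at most $h$ tiles and $K\ge h^\kappa$, so with high probability the conclusion of Lemma~\ref{lem:coloring} holds for all of them.
Hence,
$$\OPT(G)/n\ge(1-h^{-\kappa})\bigl(2\log K-\Oh(\log\log K)\bigr)/\beta.$$
The claim follows from $\log B+\kappa L\le\log K\le L^{\Oh(1)}$.

(ii) Let $t=\lceil2L/(\gamma\rho\beta)\rceil\ge T$.
The expected number of cliques of size $t$ is at most $h^ta^{\gamma t^2}\le e^{-tL}$.

(iii) Let $t=\lceil(2\log B+\kappa L)/\beta\rceil$.
For $1\le j\le t$, at most $h^j\binom{tB}t\le e^{jL}(eB)^t$ sets of $t$ agents meet exactly $j$ groups.
Each is a clique with probability at most $e^{-\beta\binom t2}$.
If $j\ge T$, then at least $\gamma j^2$ of its pairs have probability $a$, which contributes a further factor of $e^{-wj^2}$.
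We have $jL-wj^2\le L^2/(4w)$ for all $j$, and $jL\le L^2/(4w)$ for $j<T$.
Summing over $j$, the expected number of cliques of size $t$ is at most
$$t\exp\left(\frac{L^2}{4w}+t\left(\log B+1-\frac{\beta(t-1)}2\right)\right)\le\exp\left(\frac{L^2}{4w}-t\left(\frac{\kappa L}2-2-\frac\beta2\right)\right).$$
The assumption on $B$ gives $t\ge2L/(\kappa w)$, and hence $L^2/(4w)\le\kappa tL/8$.
So the expectation is at most $\exp(-t(3\kappa L/8-2-\beta/2))$, which tends to zero.
\end{proof}

We are ready for our main theorem.

\begin{theorem}\label{thm:main}
There is a universal constant $c>0$ such that the following holds under Hypothesis~\ref{hyp}.
For all rationals $0<a<b<1$ and all $\eps\in(0,1)$, no algorithm with running time $n^{\Oh((\log n)^{1-\eps})}$ computes a $(1+c(\rho-1))$-estimate of the maximum welfare in $[a,b]$-random games, even if all $q_{ij}\in\{a,b\}$.
The same holds for the clique number.
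\end{theorem}

\begin{proof}
Set $c=\kappa^2\gamma/5$ and $y=\kappa^2\gamma(\rho-1)$, so that $1+c(\rho-1)=1+y/5$.
Given an instance of \gapclique{} on $M$ vertices, apply Theorem~\ref{thm:host} with $\ell=\lceil A'\sqrt M\rceil$, where $A'\ge A$ is a constant.
As $L=\log h\ge\ell$, the thinness threshold satisfies $T=AM/\ell\le AL/(A')^2$.
We choose $A'$, depending on $a$ and $b$, so large that the conditions on $T$ in parts (ii) and (iii) of Lemma~\ref{lem:noise} hold.
Then we sample $G=G(H,B,a,b)$ for a value of $B$ specified below.

Recall that $\OPT(G)/n\le\omega(G)$.
Hence, part (i) bounds both quantities from below for Yes-instances, and parts (ii) and (iii) bound both from above for No-instances.
We compare these bounds.

If $y\le2$, choose $B$ with $\kappa L/y\le\log B\le\kappa L/y+\Oh(1)$.
Then part (iii) applies, and the ratio of the two bounds tends to
$$\frac{2\kappa/y+2\kappa}{2\kappa/y+\kappa}=1+\frac y{2+y}\ge1+\frac y4.$$
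If $y>2$, choose $B=1$.
Then part (ii) applies, and the ratio tends to $\kappa\gamma\rho\ge y\ge1+y/4$.

In either case, a $(1+y/5)$-estimate distinguishes Yes- from No-instances when $M$ is large.
The resulting algorithm for \gapclique{} is correct with probability $2/3-o(1)$, which can be amplified by repetition.
Since $\log n=\Oh(\sqrt M)$, it runs in time $2^{\Oh((\log n)^{2-\eps})}=2^{\Oh(M^{1-\eps/2})}$.
This contradicts Proposition~\ref{prop:gap}.
\end{proof}

Together with Proposition~\ref{prop:upper}, this shows that, under Hypothesis~\ref{hyp}, the best polynomial-time factors are $1+\Theta(\rho-1)$ for estimation and $\Theta(\rho)$ for approximation, with universal hidden constants.
A special case is the smoothed model in which every relation of an arbitrary game is flipped with a fixed rational probability $p\in(0,1/2)$.
There, $a=p$ and $b=1-p$, so the best ratio is $\Theta(p^{-1}\log(1/p))$.
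To exclude only polynomial-time algorithms, the proof needs less than Hypothesis~\ref{hyp}: it suffices that 3SAT has no randomized algorithm with running time $2^{m^{1/2+o(1)}}$.

Next, we let all probabilities converge to $1/2$.

\begin{theorem}\label{thm:vanishing}
Assume Hypothesis~\ref{hyp} and let $\eps\in(0,1/2)$.
Consider random games with $|q_{ij}-1/2|\le(\log n)^{-1/2+\eps}$ for all pairs.
No polynomial-time algorithm computes their maximum welfare up to an additive error of $n\sqrt{\log n}$, or their clique number up to an additive error of $\sqrt{\log n}$.
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:host} with $\ell=\lceil A\sqrt M\rceil$, so that $L$ and $T=AM/\ell$ are both $\Theta(\sqrt M)$.
Let $b=1/2$ and $a=1/2-\delta$, where $\delta=\Theta(M^{-1/2+\eps/2})$ is a power of two.
Then $\rho-1$ and $w$ are $\Theta(\delta)$, and so $T\le L/(4w)$ for large $M$.
Choose $B$ satisfying the condition of Lemma~\ref{lem:noise}(iii) with $\log B=\Theta(L/\delta)$, and sample $G(H,B,a,b)$.

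We have $\log n=\Theta(M^{1-\eps/2})$.
For large $M$, it follows that $\delta\le M^{-1/2+\eps}\le(\log n)^{-1/2+\eps}$, so the game belongs to the stated class.
The bounds in parts (i) and (iii) of Lemma~\ref{lem:noise} differ by $(\kappa-o(1))L/\beta=\Theta(\sqrt M)$, whereas $\sqrt{\log n}=o(\sqrt M)$.
Hence, either algorithm would solve \gapclique{} in time $n^{\Oh(1)}=2^{\Oh(M^{1-\eps/2})}$, contradicting Proposition~\ref{prop:gap}.
\end{proof}

\subsection{Random Multipartite Graphs with Forbidden Pairs}

In our second model, some conflicts are known in advance.

\begin{definition}
In a \emph{random Tur\'an game with $\Delta$ forbidden partners}, the agents are split into $k$ classes whose sizes differ by at most one.
An arbitrary fixed set of pairs is \emph{forbidden}, with each agent in at most $\Delta$ of them.
Forbidden pairs and pairs within a class are enemies.
All other pairs are enemies independently with probability $p$.
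\end{definition}

For $\Delta=0$, this is the Tur\'an model of \cite{BCS25,BCMSZ}, and if also $k=n$, it is the Erd\H{o}s-R\'enyi model.
We let $k\ge2$, $\Delta\le n$, and $p\in(0,p_0]$ be functions of $n$ that are computable in time $n^{\Oh(1)}$, where $p_0<1$ is a constant.
Hidden constants may depend on $p_0$.
Put $\tau:=\min\{k,(\log n)/p\}$, and fix $c_0\in(0,1]$ such that $1-p\ge e^{-p/c_0}$ for all $p\in(0,p_0]$.
Then
\begin{equation}\label{eq:survive}
(1-p)^s\ge n^{-1/4}\qquad\text{for all }s\le c_0\tau/4.
\end{equation}

\begin{proposition}\label{prop:forbidden}
If $\tau\le n^{1/4}$, then an $\Oh(1+\tau\Delta/n)$-approximation for random Tur\'an games with $\Delta$ forbidden partners can be computed in polynomial time with high probability.
\end{proposition}

\begin{proof}
By $\omega(G)\le k$ and \eqref{eq:firstmoment}, we have $\omega(G)\le3\tau$ with high probability.
Let $f=1+\tau\Delta/n$ and $s=\lfloor c_0\tau/(4f)\rfloor$.
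If $s<2$, then $\tau=\Oh(f)$ and we output a maximum matching.
Otherwise, apply Lemma~\ref{lem:greedy} with $U=N$, $q=1-p$, $u=n/2$, and $d=n/k+\Delta\le nf/\tau$.
We have $sd\le n/4$, so \eqref{eq:survive} gives $(u-sd)q^s\ge n^{3/4}/4\ge2s+16\log n$ for large $n$.
The resulting welfare is $\Omega(n\tau/f)$, while $\OPT(G)\le3n\tau$ by \eqref{eq:clique}.
\end{proof}

We now show that this is nearly optimal.

\begin{theorem}\label{thm:forbidden}
There is a universal constant $\zeta\in(0,1/4)$ such that the following holds under Hypothesis~\ref{hyp}.
Let $\eps\in(0,1)$, and suppose that $\tau\le n^\zeta$ and $\tau\Delta/n\ge(\log n)^\eps$ for all large $n$.
Then no polynomial-time algorithm computes a $\frac{\tau\Delta}{n(\log n)^\eps}$-estimate of the maximum welfare in random Tur\'an games with $\Delta$ forbidden partners.
\end{theorem}

\begin{proof}
Set $\zeta=\kappa/4$.
Given an instance of \gapclique{} on $M$ vertices, apply Theorem~\ref{thm:host} with $\ell=\Theta(M^{1-\eps/4})$, and let $n=h^4$.
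Then $\log n=\Theta(\ell)$ and
$$T:=AM/\ell=\Oh(M^{\eps/4})=o((\log n)^\eps).$$
Number the agents such that the $k$ classes are intervals.
Identify the vertices of $H$ with the residues modulo $h$, and give agent $i$ the \emph{label} $i\bmod h$.
In addition, split the agents arbitrarily into $\lceil n/\Delta\rceil\le2n/\Delta$ \emph{departments} of size at most $\Delta$.
Forbid a pair if its agents are in the same department and their labels are equal or nonadjacent in $H$.
Each agent has at most $\Delta$ forbidden partners.
Sample the resulting game~$G$.

Suppose that $H$ is $(T,\gamma)$-thin, so that $\omega(H)<T$.
The members of a clique of $G$ in one department have distinct, pairwise adjacent labels.
Hence, $\omega(G)\le2Tn/\Delta$, and \eqref{eq:clique} yields $\OPT(G)\le2Tn^2/\Delta$.

Suppose instead that $H$ is $\kappa$-tiled.
For a tile $Q$, let $U$ be the set of agents with labels in $Q$.
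Then $|Q|\ge h^\kappa\ge\tau$ and $|U|=|Q|h^3\ge n^{3/4}$.
Two agents in $U$ are friends with probability $1-p$ unless they share a label or a class.
Each label accounts for $|U|/|Q|\le|U|/\tau$ agents of $U$.
Each class is an interval of length at most $\lceil n/k\rceil$, so it contains at most
$$|Q|\left(\frac n{kh}+1\right)=\frac{|U|}k+\frac{|U|}{h^3}\le\frac{2|U|}\tau$$
agents of $U$.
We apply Lemma~\ref{lem:greedy} with $q=1-p$, $d=3|U|/\tau$, $u=|U|/2$, and $s=\lfloor c_0\tau/12\rfloor$.
Note that $s\to\infty$ because $\tau\ge(\log n)^\eps$.
By \eqref{eq:survive}, we have $(u-sd)q^s\ge n^{1/2}/4\ge2s+16\log n$ for large $n$.
The sets $U$ of different tiles are disjoint and cover $(1-o(1))n$ agents.
By a union bound, $\OPT(G)=\Omega(n\tau)$ with probability at least $1-1/n$.

The two cases differ by a factor of $\Omega(\tau\Delta/(nT))$, which is asymptotically larger than $\tau\Delta/(n(\log n)^\eps)$.
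An algorithm as in the statement would therefore solve \gapclique{} in time $n^{\Oh(1)}=2^{\Oh(M^{1-\eps/4})}$, contradicting Proposition~\ref{prop:gap}.
\end{proof}

In the high perturbation regime, where $p$ is constant, we have $\tau=\Theta(\log n)$ whenever $k\ge\log n$.
A constant ratio is then possible for $\Delta=\Oh(n/\log n)$.
Under Hypothesis~\ref{hyp}, it is impossible for $\Delta\ge n/(\log n)^{1-\eps}$, and the ratio $(\log n)^{1-\eps}$ is impossible for $\Delta=n$.
In the low perturbation regime $p=\Oh(1/k)$, we have $\tau=k$.
For $(\log n)^\eps\le k\le n^\zeta$, a constant ratio is then possible for $\Delta=\Oh(n/k)$ and, under Hypothesis~\ref{hyp}, impossible for $\Delta\ge(n/k)(\log n)^\eps$.

\section{Conclusion}

We have studied how the welfare guarantees for random aversion-to-enemies games degrade when the distribution is not uniform.
Assuming randomized Almost-ETH, greedy clique formation is optimal up to a universal constant factor when the probabilities range over any fixed interval in $(0,1)$.
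Combined with a matching, it is also optimal up to a factor of $(\log n)^\eps$ in the presence of forbidden pairs, within the parameter range of Theorem~\ref{thm:forbidden}.

Our constant $c$ is small, and it is open whether the exact threshold for estimation is $\rho$.
A lower bound above $\rho$ for finding partitions would have consequences for the uniform model.
Indeed, keeping each friendship with probability $a/q_{ij}$ produces $G(n,a)$, so an approximation scheme for Erd\H{o}s-R\'enyi games would yield the ratio $\rho+\eps$.
It would also be interesting to know whether the exponent $1/2$ in the deviation allowed by Theorem~\ref{thm:vanishing} is best possible.

\end{document}
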